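\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Gap}{Gap}
\newcommand{\GapM}{\operatorname{Gap}_{\mathrm M}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cC}{\mathcal C}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
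\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Entropic Barycenters and the Optimal Rate\\ for Computing Monotone Mean-Field Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how many evaluations of the cost a deterministic algorithm needs to find an $\varepsilon$-equilibrium of a static mean field game that is Lasry--Lions monotone and $W_1$-Lipschitz. For every compact state space, the answer is an explicit function of its packing numbers. On a subset of $\R^d$ with nonempty interior it is $\varepsilon^{-d/(d+1)}$. The KL Mirror-Prox guarantee of Bayraktar, Ekren, Vy, and Zhang is $\widetilde O(\varepsilon^{-2})$, or $\widetilde O(\varepsilon^{-1})$ for the weaker Minty residual, and it assumes Lipschitz continuity in the state, which we do not need. Our method takes extragradient steps inside the cells of a coarse partition and chooses the cell masses by a barycenter rule. Under strong monotonicity in $W_1$, the method reaches distance $\widetilde O(K^{-1})$ from the equilibrium after $K$ evaluations, in place of $\widetilde O(K^{-1/2})$. This exponent is also optimal.
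\end{abstract}

\section{Introduction}

Mean field games, which originate in the work of Lasry and Lions \cite{LL} and of Huang, Malham\'e, and Caines \cite{HMC}, describe a continuum of agents who interact only through their distribution. In a static game each agent picks a single point $x$ of a compact set $\Omega\subset\R^d$ and pays $J(\mu,x)$, where $\mu\in\cP(\Omega)$ is the distribution of all choices. Write $J(\mu)$ for the function $J(\mu,\cdot)$. The quality of a candidate $\mu$ is measured by its equilibrium gap and its Minty residual,
\[
\Gap(\mu):=\ip{J(\mu)}{\mu}-\min_{x\in\Omega}J(\mu,x),
\qquad
\GapM(\mu):=\sup_{\eta\in\cP(\Omega)}\ip{J(\eta)}{\mu-\eta}.
\]
We call $\mu$ an $\varepsilon$-mean field equilibrium ($\varepsilon$-MFE) if $\Gap(\mu)\le\varepsilon$, and an MFE if $\Gap(\mu)=0$. For monotone costs $\GapM\le\Gap$, so the Minty residual is the weaker criterion.

Bayraktar, Ekren, Vy, and Zhang \cite{BEVZ} solve this problem with the entropic form of the extragradient method \cite{Kor,Nem}. They assume that $J$ is Lasry--Lions monotone, $W_1$-Lipschitz in $\mu$ with constant $L$, and Lipschitz in $x$ with constant $L_x$. Take a mesh of width $h$ with $M$ points, the uniform initialization, and a stepsize $\lambda<1/(L\operatorname{diam}\Omega)$. Their main estimate \cite[Theorem~3.2]{BEVZ} for the average of $K$ predictors is
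\begin{equation}\label{eq:source}
\GapM(\bar\nu_{K,h})\le\frac{\log M}{\lambda K}+(2L+L_x)h .
\end{equation}
Their bound on $\Gap$ is of the order of the square root of this quantity \cite[Proposition~3.5]{BEVZ}.

The rate $K^{-1}$ is optimal on Euclidean balls of high dimension \cite{OX}. It is not optimal here. The iteration term in \eqref{eq:source} uses the Wasserstein hypothesis only through the comparison of $W_1$ with total variation, and the hypothesis says more. Cut $\Omega$ into $N$ cells of radius $r$. Among measures with the same cell masses, $J$ is Lipschitz in total variation with the small constant $Lr$. The problem thus has a part of dimension $N$, suited to cutting planes, and a remainder with a small Lipschitz constant, suited to extragradient steps.

Nesting the two methods multiplies their costs and gains nothing. We give a method for which the costs add, so that
\begin{equation}\label{eq:additive}
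\widetilde O\bigl(N+Lr/\varepsilon\bigr)
\end{equation}
evaluations suffice. We then show that, with the best choice of $r$, no deterministic algorithm improves on \eqref{eq:additive} by more than logarithmic factors.

\paragraph{Contributions.}
The main result is Theorem~\ref{thm:main}. Let $\cN(r)$ be the packing number of $\Omega$ at scale $r$. On every compact state space, the deterministic complexity of computing an $\varepsilon$-MFE is
\[
\sup_{r>0}\ \min\{\cN(r),\,Lr/\varepsilon\}
\]
up to logarithmic factors. The same is true for the Minty residual.

Second, the upper bound needs only continuity of the cost in the state. Monotonicity and $W_1$-Lipschitz continuity force every difference $J(\mu)-J(\nu)$ to be H\"older continuous. A single evaluation therefore yields a mesh that is accurate for all populations.

Third, we find the optimal metric rate under strong monotonicity. The proof shows that strong monotonicity in $W_1$ and $W_1$-Lipschitz continuity can hold together only if $\cN(r)=O(1/r)$.

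The table gives the error after $K$ evaluations, without logarithmic factors. All upper bounds hold on every compact $\Omega\subset\R^d$. The first two lower bounds hold when $\Omega$ has nonempty interior, and the third holds on an interval.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lccc}
\hline
Criterion & Bound in \cite{BEVZ} & Our upper bound & Our lower bound\\
\hline
Equilibrium gap & $K^{-1/2}$ & $K^{-1-1/d}$ & $K^{-1-1/d}$\\
Minty residual & $K^{-1}$ & $K^{-1-1/d}$ & $K^{-1-1/d}$\\
$W_1$ error, strongly monotone & $K^{-1/2}$ & $K^{-1}$ & $K^{-1}$\\
\hline
\end{tabular}
\end{center}

These results count evaluations of $J$, as in \cite{NY}. An iteration of our method integrates against a log-concave density and takes far more arithmetic than an iteration of KL Mirror-Prox. We make no claim about running time. The exact logarithmic factors and the complexity of randomized algorithms remain open.

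\subsection{Related Work}

Three lines of work bear on our results: rates for monotone games, combinations of cutting planes with first-order steps, and oracle lower bounds.

\paragraph{Rates for monotone games.}
The closest work is \cite{BEVZ}, from which we take the model, the hypotheses, and the KL-regularized equilibrium. Dynamic games are treated by Mirror-Prox in \cite{BEVZ2,GBDMO} and by anchored projections in \cite{ABS}. In particular, Guillou et al.\ \cite{GBDMO} prove an $O(K^{-1})$ last-iterate rate for strongly monotone finite games, with a constant that depends on the game. Regularization and anchoring are established ways to avoid the square-root loss between the two residuals. See \cite{Dia} for Euclidean problems and \cite{CWC} for entropic regularization of matrix games. These methods use $\widetilde O(\varepsilon^{-1})$ evaluations. We know of no earlier bound with a smaller exponent for the class considered here.

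\paragraph{Cutting planes and first-order steps.}
The method of centers of gravity \cite{Lev,New} rests on Gr\"unbaum's inequality \cite{Gru}. On a mesh of width $\varepsilon$ it takes $\widetilde O(\varepsilon^{-d})$ steps. Our model of past information is an entropic version of the cutting-plane model in \cite{LNN}. That an extragradient step produces a deep cut is the idea behind hyperplane projection methods \cite{SS}.

Loginov et al.\ \cite{Log} take such steps from Steiner points. They obtain a Minty residual of $\widetilde O(K^{-2})$ on $\ell_1$ balls for operators that are Lipschitz in the Euclidean norm. In our setting that Lipschitz constant can be proportional to the number of mesh points, which leads to $\widetilde O(\varepsilon^{-(d+1)/2})$ evaluations. Fomin and Gasnikov \cite{FG} study saddle-point problems with one block of small dimension $m$ and one strongly convex block of condition number $\kappa$. They reduce the nested cost $m\sqrt\kappa$ to $m+\sqrt{m\kappa}$, up to logarithms. Theorem~\ref{thm:finite} has a similar purpose for general monotone operators in the entropic geometry.

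\paragraph{Oracle lower bounds.}
We use a resisting oracle in the manner of Nemirovsky and Yudin \cite{NY}. Smooth hard instances are often smoothed maxima of linear forms with increasing offsets \cite{GN}. The offsets accumulate along the chain, which would cost us a factor $K$. We replace the gradient of the smoothed maximum by a monotone map that needs only a polylogarithmic total offset. For matrix games on simplices, the deterministic complexity is $\varepsilon^{-2/3}$ up to logarithms \cite{KS,KOS}. Those results concern bilinear problems, whereas our class contains nonlinear costs.

\paragraph{Organization of the paper.}
Section~\ref{sec:method} describes the method. Section~\ref{sec:mono} gives the upper and lower bounds for monotone costs, and Section~\ref{sec:strong} treats strongly monotone costs. The proofs are in the appendices.

\paragraph{Notation.}
We write $\ip f\xi=\int f\,d\xi$ and $\|\xi\|_1=|\xi|(\Omega)$ for a signed measure $\xi$. The symbols $W_1$ and $\KL$ denote the $1$-Wasserstein distance and relative entropy. Pinsker's inequality reads $\|\mu-\nu\|_1^2\le2\KL(\mu\|\nu)$. We assume $D:=\operatorname{diam}\Omega>0$ and recall that $W_1(\mu,\nu)\le\frac D2\|\mu-\nu\|_1\le D$.

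A set is $r$-separated if its points are at mutual distance at least $r$. The packing number $\cN(r)$ is the largest size of an $r$-separated subset of $\Omega$. The balls of radius $r$ centered at such a largest subset cover $\Omega$, and $\cN(r)\le(1+2D/r)^d$.

The probability simplex in $\R^n$ is $\Delta_n$, and $\osc_Xf=\max_Xf-\min_Xf$. The letters $c,C$ denote positive absolute constants, and $C_d$ depends only on $d$. The notation $\widetilde O$ hides logarithmic factors.

\section{The Barycentric Extragradient Method}\label{sec:method}

The method receives the Lipschitz constant $L$ of Assumption~\ref{ass:lip} below. It has two parameters, a cell radius $r>0$ and a regularization weight $\tau>0$.

\paragraph{Finite state space.}
Let $X\subset\Omega$ have $M$ points. Partition it into $N\le\cN(r)$ nonempty cells $X_1,\dots,X_N$, each contained in a ball of radius $r$. Let
\[
P\eta:=(\eta(X_1),\dots,\eta(X_N))\in\Delta_N
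\]
be the vector of cell masses of $\eta\in\cP(X)$. Let $\rho$ be uniform on $X$, and put
\[
H(\eta):=\KL(\eta\|\rho)\in[0,\log M],\qquad \ell:=Lr,\qquad q:=\lceil144\,\ell/\tau\rceil .
\]
An evaluation of the cost at $\nu$ determines the concave function
\[
\psi_\nu(\eta):=\ip{J(\nu)}{\nu-\eta}+\tau H(\nu)-\tau H(\eta),\qquad\eta\in\cP(X),
\]
which we call the cut at $\nu$.

Start from $\nu_0:=\rho$. Given $\nu_0,\dots,\nu_k$, define, for $u\in\Delta_N$,
\begin{equation}\label{eq:model}
f_k:=\min_{0\le j\le k}\psi_{\nu_j},\qquad
\phi_k(u):=\max_{P\eta=u}f_k(\eta),\qquad
\eta_k(u):=\argmax_{P\eta=u}f_k(\eta).
\end{equation}
The function $f_k$ is continuous and strictly concave. Hence $\phi_k$ is concave, the maximizer $\eta_k(u)$ is unique, and both are continuous on the relative interior of $\Delta_N$. Let $du$ be the uniform probability measure on $\Delta_N$, which is a point mass if $N=1$. Set
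\[
Z_k:=\int_{\Delta_N}\phi_k(u)_+^q\,du .
\]
If $Z_k=0$, the method stops. Otherwise it performs two steps:
\begin{align}
\mu_{k+1}&:=\frac1{Z_k}\int_{\Delta_N}\eta_k(u)\,\phi_k(u)_+^q\,du,\label{eq:bary}\\
\nu_{k+1}&:=\argmin_{\eta\in\cP(X):\ P\eta=P\mu_{k+1}}
\Bigl\{\ip{J(\mu_{k+1})}{\eta}+\tau H(\eta)+\ell\|\eta-\mu_{k+1}\|_1^2\Bigr\}.\label{eq:pred}
\end{align}
The barycenter step \eqref{eq:bary} fixes the cell masses. They are all positive, since $du$ gives no mass to the relative boundary of $\Delta_N$. The prediction step \eqref{eq:pred} then moves mass only within cells.

Each iteration evaluates $J$ at $\mu_{k+1}$ and $\nu_{k+1}$. After $K$ iterations, or on stopping, the method returns the predictor $\nu_j$ with the smallest mesh gap
\[
\Gap_X(\nu_j):=\ip{J(\nu_j)}{\nu_j}-\min_{x\in X}J(\nu_j,x).
\]

\paragraph{General compact state space.}
Fix a mesh width $h>0$ and evaluate $V:=J(\mu^\circ)$ at an arbitrary $\mu^\circ\in\cP(\Omega)$. Cover $\Omega$ by $\cN(h/2)$ closed balls of radius $h/2$ with centers in $\Omega$. In the intersection of each ball with $\Omega$, choose a minimizer of $V$. Let $X$ be the set of chosen points $x$ that satisfy
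\begin{equation}\label{eq:mesh}
V(x)\le\min_\Omega V+2LD .
\end{equation}
We run the finite method on $X$. The mesh width $h$ will be much smaller than the cell radius $r$, but the number of mesh points enters the bounds only logarithmically.

\section{Optimal Complexity under Lasry--Lions Monotonicity}\label{sec:mono}

We first show that $Z_k$ decays geometrically and deduce a rate on a finite mesh. We then pass to the full state space, prove the lower bound, and combine the two. The following assumptions are those of \cite[Assumptions 3.1--3.3]{BEVZ}. They are in force for the rest of the paper.

\begin{assumption}[Continuity in the state]\label{ass:cont}
Each function $J(\mu)$ is continuous on $\Omega$.
\end{assumption}

\begin{assumption}[Lasry--Lions monotonicity]\label{ass:mono}
We have $\ip{J(\mu)-J(\nu)}{\mu-\nu}\ge0$ for all $\mu,\nu\in\cP(\Omega)$.
\end{assumption}

\begin{assumption}[$W_1$-Lipschitz continuity]\label{ass:lip}
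For a constant $L>0$, we have $\|J(\mu)-J(\nu)\|_\infty\le LW_1(\mu,\nu)$ for all $\mu,\nu\in\cP(\Omega)$.
\end{assumption}

\subsection{The prediction step and one-step contraction}\label{sub:step}

The first lemma shows that the prediction step creates a margin. It also bounds the slope of the cut within cells in terms of that margin.

\begin{lemma}\label{lem:pred}
Let $\mu\in\cP(X)$ give positive mass to every cell. Let $\nu$ be the minimizer in \eqref{eq:pred} with $\mu$ in place of $\mu_{k+1}$, and put $b:=\|\nu-\mu\|_1$. Then $\nu$ has full support, and $g:=J(\nu)+\tau\log(\nu/\rho)$ satisfies
\begin{align}
\psi_\nu(\eta)&\le\ip g{\mu-\eta}-\ell b^2&&\text{for all }\eta\in\cP(X),\label{eq:margin}\\
\ip g{\eta-\eta'}&\le3\ell b\,\|\eta-\eta'\|_1&&\text{whenever }P\eta=P\eta'.\label{eq:slope}
\end{align}
\end{lemma}

The number $Z_k$ is a weighted volume of the region under the graph of $\phi_k$. Gr\"unbaum's inequality does not apply to it directly, because $u\mapsto\eta_k(u)$ is not affine. The exponent $q$ compensates for this. It places most of the weight just below the graph, where strong concavity confines all relevant measures to a small neighborhood of $\eta_k(u)$. The variation of $\ip g\cdot$ on that neighborhood is then controlled by \eqref{eq:slope}.

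\begin{proposition}\label{prop:contract}
Every iteration satisfies $Z_{k+1}\le\frac34Z_k$.
\end{proposition}

Every cut is nonnegative at the KL-regularized equilibrium. If all cuts were large there, $Z_k$ could not be small. This gives a rate in which $N$ and $q$ appear as a sum.

\begin{thm}\label{thm:finite}
Let $B>0$ satisfy $\osc_XJ(\mu)+\tau\log M\le B$ for all $\mu\in\cP(X)$. With a budget of $K$ iterations, the method returns a measure $\hat\nu$ such that
\[
\Gap_X(\hat\nu)\le\tau\log M+a_K+LD\sqrt{\frac{2a_K}\tau},
\qquad\text{where}\quad
a_K:=4B\Bigl(\frac34\Bigr)^{K/(N+q)}.
\]
\end{thm}

The barycenters need not be computed exactly; see Remark~\ref{rmk:inexact}.

\subsection{Spatial regularity and the upper bound}\label{sub:upper}

The assumptions give no modulus of continuity for $J(\mu)$, since any continuous function of $x$ can be added to the cost. They do give one for differences.

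\begin{lemma}\label{lem:holder}
For all $\mu,\nu\in\cP(\Omega)$, the function $F:=J(\mu)-J(\nu)$ satisfies
\[
|F(x)-F(y)|\le6L\sqrt{D|x-y|},\qquad x,y\in\Omega .
\]
Consequently, the mesh $X$ of Section~\ref{sec:method} satisfies, for every $\mu\in\cP(\Omega)$,
\[
\min_XJ(\mu)\le\min_\Omega J(\mu)+6L\sqrt{Dh},\qquad\osc_XJ(\mu)\le4LD .
\]
\end{lemma}

Together with Theorem~\ref{thm:finite}, this gives the precise form of \eqref{eq:additive}.

\begin{thm}\label{thm:upper}
Let $0<\varepsilon\le LD$ and $r>0$. Put
\[
h:=\frac{\varepsilon^2}{576L^2D},\qquad\Gamma:=1+\log\cN(h/2),\qquad\tau:=\frac\varepsilon{4\Gamma}.
\]
Then the method returns a finitely supported $\varepsilon$-MFE after at most
\[
C\Bigl(\cN(r)+\Gamma\,\frac{Lr}\varepsilon\Bigr)\log\frac{e\Gamma LD}\varepsilon
\]
evaluations of $J$.
\end{thm}

\subsection{A lower bound on every state space}\label{sub:lower}

\begin{definition}\label{def:alg}
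A deterministic algorithm with $K$ evaluations knows $\Omega$ and the constants in the assumptions. It chooses $\mu_1,\dots,\mu_K\in\cP(\Omega)$ in turn and receives the entire function $J(\mu_t)$ after choosing $\mu_t$. It then returns $\hat\mu\in\cP(\Omega)$. Each choice may be any function of the earlier answers.
\end{definition}

The hard costs are built from a monotone Lipschitz approximation of the $\argmax$ map that resolves ties in the last coordinates exactly.

\begin{lemma}\label{lem:select}
Let $n\ge2$ and $\Lambda:=\log(2n^2)$. There is a map $\pi:\R^n\to\Delta_n$ such that, for all $y,y'\in\R^n$:
\begin{enumerate}
\item[(i)] $(\pi(y)-\pi(y'))\cdot(y-y')\ge0$;
\item[(ii)] $\|\pi(y)-\pi(y')\|_1\le2\Lambda\|y-y'\|_\infty$;
\item[(iii)] $\pi(y)\cdot y\ge\max_iy_i-3\Lambda^3$;
\item[(iv)] if $y_t=y_{t+1}=\dots=y_n$, then $\pi_i(y)=0$ for every $i>t$.
\end{enumerate}
\end{lemma}

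The softmax map has the first three properties but not the fourth. Property (iv) lets an adversary reveal one new direction per evaluation. The adversary needs only $O(K)$ points of $\Omega$ to resist $K$ evaluations, and this is why the next bound matches Theorem~\ref{thm:upper}.

\begin{thm}\label{thm:lower}
Let $K\ge1$ and $r>0$ satisfy $\cN(r)\ge16K$. For every deterministic algorithm with $K$ evaluations, there is a cost $J$ satisfying Assumptions~\ref{ass:cont}--\ref{ass:lip} for which
\[
\Gap(\hat\mu)\ge\GapM(\hat\mu)\ge\frac{c\,Lr}{K\log^5(16K)}.
\]
Moreover, every function $J(\mu)$ is $L$-Lipschitz on $\Omega$.
\end{thm}

\subsection{The minimax number of evaluations}\label{sub:main}

Let $\mathsf Q(\varepsilon)$ be the least $K\ge1$ such that some deterministic algorithm with $K$ evaluations returns an $\varepsilon$-MFE for every cost satisfying Assumptions~\ref{ass:cont}--\ref{ass:lip}. Define
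\[
\cC(\varepsilon):=\sup_{r>0}\ \min\Bigl\{\cN(r),\frac{Lr}\varepsilon\Bigr\}.
\]

\begin{thm}[Main theorem]\label{thm:main}
For every compact $\Omega\subset\R^d$ and every $0<\varepsilon\le LD$,
\[
\frac{c\,\cC(\varepsilon)}{\log^5(eLD/\varepsilon)}\ \le\ \mathsf Q(\varepsilon)\ \le\ C_d\,\cC(\varepsilon)\log^2\frac{eLD}\varepsilon .
\]
Both bounds remain true if the goal is relaxed to $\GapM(\hat\mu)\le\varepsilon$. They also remain true if the costs are required to be $L$-Lipschitz in the state.
\end{thm}

\begin{corollary}\label{cor:dim}
For every compact $\Omega\subset\R^d$ and every $0<\varepsilon\le LD$,
\[
\mathsf Q(\varepsilon)\le C_d\Bigl(\frac{LD}\varepsilon\Bigr)^{d/(d+1)}\log^2\frac{eLD}\varepsilon .
\]
If $\cN(r)\asymp r^{-s}$ as $r\downarrow0$, then $\mathsf Q(\varepsilon)$ has order $(L/\varepsilon)^{s/(s+1)}$ as $\varepsilon\downarrow0$, up to logarithmic factors. This holds with $s=d$ when $\Omega$ has nonempty interior.
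\end{corollary}

For example, on an interval $\widetilde O(\varepsilon^{-1/2})$ evaluations produce an $\varepsilon$-MFE, while the guarantee in \cite{BEVZ} is $\widetilde O(\varepsilon^{-2})$.

\begin{rmk}
A sharper analysis of the averaged KL Mirror-Prox iterates cannot give these rates. Take $\Omega=[0,1]$, $L=1$, $J(\mu,x)=x$, a stepsize $\lambda<1$, and the uniform initialization $\mu_0$ on an equispaced mesh containing both endpoints. The first predictor is at least $e^{-1}\mu_0$. Both residuals of the average of $K$ predictors are therefore at least $1/(2eK)$.
\end{rmk}

\section{Optimal Metric Rates under Strong Lasry--Lions Monotonicity}\label{sec:strong}

We now bound the distance to the equilibrium under the hypothesis of \cite[Assumption~4.1]{BEVZ}.

\begin{assumption}[Strong Lasry--Lions monotonicity]\label{ass:strong}
For a constant $\alpha>0$, we have $\ip{J(\mu)-J(\nu)}{\mu-\nu}\ge\alpha W_1(\mu,\nu)^2$ for all $\mu,\nu\in\cP(\Omega)$.
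\end{assumption}

An MFE $\mu^*$ exists by Theorem~\ref{thm:upper}, because $\Gap$ is weakly continuous on the compact set $\cP(\Omega)$. Since $\ip{J(\mu^*)}{\mu-\mu^*}\ge0$, Assumption~\ref{ass:strong} gives
\begin{equation}\label{eq:errorbound}
\alpha W_1(\mu,\mu^*)^2\le\ip{J(\mu)}{\mu-\mu^*}\le\Gap(\mu).
\end{equation}
In particular, $\mu^*$ is unique. Corollary~\ref{cor:dim} now gives a metric rate whose exponent depends on $d$. The next result removes this dependence.

\begin{proposition}\label{prop:packing}
If some cost on $\Omega$ satisfies Assumptions~\ref{ass:cont}, \ref{ass:lip}, and~\ref{ass:strong}, then
\[
\cN(r)\le1+\frac{16L}{\alpha r}\qquad\text{for all }r>0 .
\]
In particular, no such cost exists if $d\ge2$ and $\Omega$ has nonempty interior.
\end{proposition}

\begin{thm}\label{thm:strong}
Fix $L,\alpha>0$, and consider costs satisfying Assumptions~\ref{ass:cont}, \ref{ass:lip}, and~\ref{ass:strong}.
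\begin{enumerate}
\item Let $0<\delta\le D$ and $\kappa:=2L/(\alpha\delta)$. The method of Theorem~\ref{thm:upper}, with $r=\delta$ and $\varepsilon=\alpha\delta^2/2$, returns $\hat\nu$ with $W_1(\hat\nu,\mu^*)\le\delta$ after at most
\[
C\kappa\log^2(e\kappa)
\]
evaluations. The constant does not depend on $\Omega$ or $d$.
\item Let $\Omega=[0,L/\alpha]$. For every deterministic algorithm with $K\ge1$ evaluations, there is such a cost for which
\[
W_1(\hat\mu,\mu^*)\ge\frac{c\,L}{\alpha K\log^6(16K)}.
\]
\end{enumerate}
\end{thm}

Thus accuracy $\delta$ takes $\widetilde O(\delta^{-1})$ evaluations, compared with $\widetilde O(\delta^{-2})$ in \cite[Theorem~4.2]{BEVZ}, and the exponent cannot be lowered.

\begin{thebibliography}{99}
\small

\bibitem{ABS} U.~Ayd{\i}n, T.~Ba\c{s}ar, and N.~Saldi. Monotone inclusion approach to weakly monotone discrete-time finite-horizon mean-field games. arXiv:2608.15079, 2026.

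\bibitem{BEVZ} E.~Bayraktar, I.~Ekren, L.~Vy, and Z.~Zhang. Kullback--Leibler Mirror-Prox for measure-valued variational inequalities and mean-field equilibria. arXiv:2608.10293, 2026.

\bibitem{BEVZ2} E.~Bayraktar, I.~Ekren, L.~Vy, and Z.~Zhang. Primal--dual Kullback--Leibler Mirror-Prox for dynamic mean field games. arXiv:2611.21837, 2026.

\bibitem{BV} D.~Bertsimas and S.~Vempala. Solving convex programs by random walks. \emph{J. ACM}, 51:540--556, 2004.

\bibitem{CWC} S.~Cen, Y.~Wei, and Y.~Chi. Fast policy extragradient methods for competitive games with entropy regularization. In \emph{NeurIPS}, 2021.

\bibitem{Dia} J.~Diakonikolas. Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities. In \emph{COLT}, 2020.

\bibitem{FG} I.~Fomin and A.~V. Gasnikov. Saddle-point problems with a low-dimensional block do not need accurate inner solves. arXiv:2609.32441, 2026.

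\bibitem{Gru} B.~Gr\"unbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. \emph{Pacific J. Math.}, 10:1257--1261, 1960.

\bibitem{GBDMO} A.~Guillou, E.~Boursier, A.~Durmus, E.~Moulines, and A.~Ocello. Mirror-Prox for episodic mean-field games: linear and last-iterate convergence. arXiv:2612.31259, 2026.

\bibitem{GN} C.~Guzm\'an and A.~Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. \emph{J. Complexity}, 31:1--14, 2015.

\bibitem{HMC} M.~Huang, R.~P. Malham\'e, and P.~E. Caines. Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle. \emph{Commun. Inf. Syst.}, 6:221--252, 2006.

\bibitem{KOS} I.~Karmarkar, L.~O'Carroll, and A.~Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.

\bibitem{KS} G.~Kornowski and O.~Shamir. The oracle complexity of simplex-based matrix games. arXiv:2412.06990, 2024.

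\bibitem{Kor} G.~M. Korpelevich. The extragradient method for finding saddle points and other problems. \emph{Ekonomika i Matematicheskie Metody}, 12:747--756, 1976.

\bibitem{LL} J.-M. Lasry and P.-L. Lions. Mean field games. \emph{Jpn. J. Math.}, 2:229--260, 2007.

\bibitem{LNN} C.~Lemar\'echal, A.~Nemirovskii, and Y.~Nesterov. New variants of bundle methods. \emph{Math. Program.}, 69:111--147, 1995.

\bibitem{Lev} A.~Yu. Levin. On an algorithm for the minimization of convex functions. \emph{Soviet Math. Dokl.}, 6:286--290, 1965.

\bibitem{Log} T.~Loginov, A.~Gasnikov, Y.~Dorn, A.~Shestakov, N.~Tupitsa, O.~Osmanov, and D.~Dvinskikh. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910, 2026.

\bibitem{Nem} A.~Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. \emph{SIAM J. Optim.}, 15:229--251, 2004.

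\bibitem{NY} A.~S. Nemirovsky and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{New} D.~J. Newman. Location of the maximum on unimodal surfaces. \emph{J. ACM}, 12:395--398, 1965.

\bibitem{OX} Y.~Ouyang and Y.~Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. \emph{Math. Program.}, 185:1--35, 2021.

\bibitem{Pre} A.~Pr\'ekopa. Logarithmic concave measures with application to stochastic programming. \emph{Acta Sci. Math. (Szeged)}, 32:301--316, 1971.

\bibitem{SS} M.~V. Solodov and B.~F. Svaiter. A new projection method for variational inequality problems. \emph{SIAM J. Control Optim.}, 37:765--776, 1999.

\bibitem{Spe} J.~Spencer. Balancing games. \emph{J. Combin. Theory Ser. B}, 23:68--74, 1977.

\end{thebibliography}

\appendix

\section{Proofs of Subsection~\ref{sub:step}}

\subsection{Proof of Lemma~\ref{lem:pred}}

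\begin{proof}
The objective in \eqref{eq:pred} is continuous and strictly convex, so it has a unique minimizer $\nu$. Every cell has positive mass, so the feasible set contains a measure of full support. If $\nu$ vanished at some point, the derivative of $H$ at $\nu$ toward that measure would be $-\infty$. The other two terms are Lipschitz, so this contradicts optimality. Thus $\nu$ has full support.

The optimality condition is therefore
\[
J(\mu)+\tau\log(\nu/\rho)+2\ell\xi=w\qquad\text{on }X,
\]
where $w$ is constant on each cell and $2\xi$ is a subgradient of $\|\cdot\|_1^2$ at $\nu-\mu$. In particular, $\|\xi\|_\infty\le b$ and $\ip\xi{\nu-\mu}=b^2$.

On each cell, a $1$-Lipschitz function differs from a constant by at most $r$. Since $P\nu=P\mu$, Kantorovich--Rubinstein duality gives $W_1(\nu,\mu)\le rb$. Hence
\[
g=w-2\ell\xi+\bigl(J(\nu)-J(\mu)\bigr),\qquad\|J(\nu)-J(\mu)\|_\infty\le\ell b .
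\]
It follows that $\|g-w\|_\infty\le3\ell b$. This proves \eqref{eq:slope}, because $\ip w{\eta-\eta'}=0$ when $P\eta=P\eta'$. The same decomposition gives
\[
\ip g{\nu-\mu}\le-2\ell b^2+\ell b^2=-\ell b^2 .
\]
Finally, $\psi_\nu(\eta)=\ip g{\nu-\eta}-\tau\KL(\eta\|\nu)\le\ip g{\nu-\eta}$, and \eqref{eq:margin} follows.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:contract}}

We need Gr\"unbaum's inequality with a convex function in place of a linear one. This extension is not new: we recall the argument from Bobkov's work on log-concave measures, and include it for completeness.

\begin{lemma}\label{lem:grunbaum}
Let $\PP$ be a probability measure with a log-concave density on a convex subset of a Euclidean space. Let $Y$ be a bounded convex function on that set. Then $\PP(Y\le\E Y)\ge1/e$.
\end{lemma}

\begin{proof}
Put $F(t):=\PP(Y\le t)$. For $0<\theta<1$, convexity gives
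\[
\theta\{Y\le t\}+(1-\theta)\{Y\le t'\}\subset\{Y\le\theta t+(1-\theta)t'\}.
\]
Pr\'ekopa's theorem \cite{Pre} states that $\PP(\theta A+(1-\theta)A')\ge\PP(A)^\theta\PP(A')^{1-\theta}$ for convex sets $A,A'$. Thus $\log F$ is concave.

As for every distribution function, $\PP(F(Y)\le v)\le v$ for $v\in[0,1]$. Hence $\E\log F(Y)\ge\int_0^1\log v\,dv=-1$. Jensen's inequality now gives $\log F(\E Y)\ge-1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:contract}]
Write $\mu=\mu_{k+1}$ and $\nu=\nu_{k+1}$, and let $g,b$ be as in Lemma~\ref{lem:pred}. Consider the convex sets
\[
\mathcal B_j:=\{(u,s)\in\Delta_N\times\R:\ 0<s\le\phi_j(u)\},\qquad j\in\{k,k+1\}.
\]
Equip $\mathcal B_k$ with the probability measure $\PP(du,ds):=Z_k^{-1}qs^{q-1}\,du\,ds$, whose density is log-concave. We have $\mathcal B_{k+1}\subset\mathcal B_k$ and $\PP(\mathcal B_{k+1})=Z_{k+1}/Z_k$. By \eqref{eq:bary}, $\E\,\eta_k(u)=\mu$.

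\emph{Step 1: an event of probability at least $1/e$.} On $\mathcal B_k$ define
\[
Y(u,s):=\min\bigl\{\ip g{\mu-\eta}:\ \eta\in\cP(X),\ P\eta=u,\ f_k(\eta)\ge s\bigr\}.
\]
The constraint set is compact and contains $\eta_k(u)$. The constraints are jointly convex in $(u,s,\eta)$, so $Y$ is bounded and convex. Since $Y(u,s)\le\ip g{\mu-\eta_k(u)}$, we have $\E Y\le0$. Lemma~\ref{lem:grunbaum} gives $\PP(Y\le0)\ge1/e$.

\emph{Step 2: few points of this event survive the cut.} Let $(u,s)\in\mathcal B_{k+1}$ satisfy $Y(u,s)\le0$. Let $\eta$ attain $Y(u,s)$, and let $\eta':=\eta_{k+1}(u)$. Both measures have cell masses $u$, and $f_k\ge s$ at both. Moreover, $\ip g{\mu-\eta}\le0$ and $\psi_\nu(\eta')\ge s$. By \eqref{eq:margin} and \eqref{eq:slope},
\[
s+\ell b^2\le\ip g{\mu-\eta'}\le\ip g{\eta-\eta'}\le3\ell b\,\|\eta-\eta'\|_1 .
\]
Since $s>0$, we must have $b>0$. Using $s+\ell b^2\ge2b\sqrt{s\ell}$, we obtain
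\[
\|\eta-\eta'\|_1^2\ge\frac{4s}{9\ell}.
\]
Let $\bar\eta:=(\eta+\eta')/2$. By Pinsker's inequality,
\[
\tfrac12H(\eta)+\tfrac12H(\eta')-H(\bar\eta)
=\tfrac12\KL(\eta\|\bar\eta)+\tfrac12\KL(\eta'\|\bar\eta)\ge\tfrac18\|\eta-\eta'\|_1^2 .
\]
The function $f_k+\tau H$ is a minimum of affine functions and is therefore concave. Since $P\bar\eta=u$,
\[
\phi_k(u)\ge f_k(\bar\eta)\ge s+\frac\tau8\|\eta-\eta'\|_1^2\ge s\Bigl(1+\frac\tau{18\ell}\Bigr).
\]
Conditionally on $u$, the ratio $s/\phi_k(u)$ has distribution function $t^q$ on $[0,1]$. Hence
\[
\PP\bigl(\mathcal B_{k+1}\cap\{Y\le0\}\bigr)\le\Bigl(1+\frac\tau{18\ell}\Bigr)^{-q}\le\Bigl(1+\frac{q\tau}{18\ell}\Bigr)^{-1}\le\frac19 .
\]
The two steps give $Z_{k+1}/Z_k\le1-\frac1e+\frac19<\frac34$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite}}

\begin{proof}
By Brouwer's theorem, there is $\mu^\tau\in\cP(X)$ proportional to $e^{-J(\mu^\tau)/\tau}\rho$. The function $J(\mu^\tau)+\tau\log(\mu^\tau/\rho)$ is constant on $X$, so
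\begin{equation}\label{eq:gibbs}
\ip{J(\mu^\tau)}{\eta-\mu^\tau}+\tau H(\eta)-\tau H(\mu^\tau)=\tau\KL(\eta\|\mu^\tau),\qquad\eta\in\cP(X).
\end{equation}
Monotonicity and \eqref{eq:gibbs} imply
\begin{equation}\label{eq:cutpositive}
\psi_\nu(\mu^\tau)\ge\tau\KL(\nu\|\mu^\tau)\ge0,\qquad\nu\in\cP(X).
\end{equation}
The choice of $B$ gives $|\psi_\nu|\le B$ on $\cP(X)$. In particular, $Z_0\le B^q$.

Let $k\le K$ be the index of the last predictor, and put $a:=f_k(\mu^\tau)\in[0,B]$. We claim that $a\le a_K$. Assume $a>0$ and let $\theta:=a/(4B)$. For every $\eta\in\cP(X)$, concavity gives
\[
f_k\bigl((1-\theta)\mu^\tau+\theta\eta\bigr)\ge a-2\theta B=a/2 .
\]
Thus $\phi_k\ge a/2$ on the set $(1-\theta)P\mu^\tau+\theta\Delta_N$, which has measure $\theta^{N-1}$. In particular $Z_k>0$, so the method did not stop early and $k=K$. By Proposition~\ref{prop:contract},
\[
\theta^{N+q}B^q\le\theta^{N-1}(a/2)^q\le Z_K\le(3/4)^KB^q .
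\]
This proves the claim.

Choose a predictor $\nu=\nu_j$ with $\psi_\nu(\mu^\tau)=a$. By \eqref{eq:cutpositive} and Pinsker's inequality, $\|\nu-\mu^\tau\|_1\le\sqrt{2a/\tau}$. For $\eta\in\cP(X)$, write
\[
\ip{J(\nu)}{\nu-\eta}=\ip{J(\nu)}{\nu-\mu^\tau}+\ip{J(\mu^\tau)}{\mu^\tau-\eta}+\ip{J(\nu)-J(\mu^\tau)}{\mu^\tau-\eta}.
\]
The first term is at most $a+\tau H(\mu^\tau)$. By \eqref{eq:gibbs}, the second is at most $\tau\log M-\tau H(\mu^\tau)$. The third is at most $2LW_1(\nu,\mu^\tau)\le LD\sqrt{2a/\tau}$. Maximizing over $\eta$ gives the asserted bound for $\Gap_X(\nu)$, and $\Gap_X(\hat\nu)\le\Gap_X(\nu)$.
\end{proof}

\begin{rmk}[Inexact barycenters]\label{rmk:inexact}
Let $0<\delta\le1$. Suppose that \eqref{eq:pred} is started from a measure $\tilde\mu$ with $\|\tilde\mu-\mu_{k+1}\|_1\le\delta$ and $\tilde\mu\ge\delta\rho/4$. Each cell then contains a point where $\nu/\rho\ge\delta/4$. By \eqref{eq:slope}, the oscillation of $g$ on a cell is at most $12\ell$. Hence $\osc_Xg\le B+12\ell+\tau\log(4/\delta)$, and
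\[
\ip g{\tilde\mu-\mu_{k+1}}\le\zeta:=\delta\bigl(B+12\ell+\tau\log(4/\delta)\bigr).
\]
Lower every cut in \eqref{eq:model} by $\zeta$. The lowered cuts satisfy \eqref{eq:margin} with the exact barycenter, so the proofs above give Theorem~\ref{thm:finite} with $a_K=\zeta+4(B+\zeta)(3/4)^{K/(N+q)}$. Polynomial accuracy in \eqref{eq:bary} is therefore enough, and the integral may be estimated by sampling, in the spirit of \cite{BV}.
\end{rmk}

\section{Proofs of Subsection~\ref{sub:upper}}

\subsection{Proof of Lemma~\ref{lem:holder}}

\begin{proof}
Let $b:=|x-y|>0$ and $a:=\sqrt{D/b}$. Take an integer $n\ge a$ and put $t:=a/n$. For $0\le i\le n$ and $z\in\{x,y\}$, set
\[
\mu_i:=\nu+\frac in(\mu-\nu),\qquad\mu_i^z:=(1-t)\mu_i+t\delta_z .
\]
For $i\ge1$, the function $F_i:=J(\mu_i^x)-J(\mu_{i-1}^y)$ satisfies $\|F_i\|_\infty\le L(D/n+tb)$. By monotonicity,
\[
0\le(1-t)\ip{F_i}{\mu_i-\mu_{i-1}}+t\bigl(F_i(x)-F_i(y)\bigr).
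\]
Since $\|\mu_i-\mu_{i-1}\|_1\le2/n$, we get
\[
F_i(y)-F_i(x)\le\frac{2\|F_i\|_\infty}{nt}\le\frac{2L}n\Bigl(\frac Da+b\Bigr).
\]
Replacing $J(\mu_{i-1}^y)$ by $J(\mu_{i-1}^x)$ in $F_i$ changes the left side by at most $2Ltb=2Lab/n$. After this replacement the sum over $i$ telescopes. Thus $G_n:=J(\mu_n^x)-J(\mu_0^x)$ satisfies
\[
G_n(y)-G_n(x)\le2L\Bigl(\frac Da+b+ab\Bigr)\le6L\sqrt{Db}.
\]
We have $\|G_n-F\|_\infty\le2LDt\to0$ as $n\to\infty$. Passing to the limit and then exchanging $x$ and $y$ proves the H\"older bound.

For the mesh, note that $\|J(\mu)-V\|_\infty\le LD$. Let $y$ minimize $J(\mu)$ on $\Omega$. Then $V(y)\le\min_\Omega V+2LD$. The point $x$ chosen in a ball containing $y$ satisfies $|x-y|\le h$ and $V(x)\le V(y)$. It therefore satisfies \eqref{eq:mesh} and belongs to $X$. The H\"older bound for $J(\mu)-V$ gives
\[
J(\mu,x)-J(\mu,y)\le V(x)-V(y)+6L\sqrt{Dh}\le6L\sqrt{Dh}.
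\]
Finally, $\osc_XJ(\mu)\le\osc_XV+2LD\le4LD$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
The parameters satisfy $6L\sqrt{Dh}=\varepsilon/4$ and $\tau\log M\le\varepsilon/4$. By Lemma~\ref{lem:holder}, Theorem~\ref{thm:finite} applies with $B=5LD$. Take
\[
K:=\Bigl\lceil4(N+q)\log\bigl(2560\,\Gamma\,(LD/\varepsilon)^3\bigr)\Bigr\rceil .
\]
Since $\log(4/3)\ge1/4$,
\[
a_K\le\frac{\varepsilon^3}{128\,\Gamma L^2D^2}=\frac{\tau\varepsilon^2}{32L^2D^2}.
\]
Hence $a_K\le\varepsilon/4$ and $LD\sqrt{2a_K/\tau}\le\varepsilon/4$. It follows that $\Gap(\hat\nu)\le\Gap_X(\hat\nu)+\varepsilon/4\le\varepsilon$. The method uses at most $2K+2$ evaluations. The stated count follows from $N\le\cN(r)$ and $q=\lceil576\,\Gamma Lr/\varepsilon\rceil$.
\end{proof}

\section{Proofs of Subsection~\ref{sub:lower}}

\subsection{Proof of Lemma~\ref{lem:select}}

\begin{proof}
We define $\pi(y)$ as the equilibrium of an auxiliary game on $n$ states. Let $\theta:=n^{-2}$, so that $\Lambda=\log(2/\theta)>2$. For $p\in\Delta_n$, put
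\[
w_i:=p_i+\theta\quad(1\le i\le n),\qquad T_i:=\theta+\sum_{j=i}^nw_j\quad(1\le i\le n+1).
\]
All these numbers lie in $[\theta,2]$. Let $G(T):=\int_\theta^T\log(t/\theta)\,dt$. On $[\theta,2]$, this function is nondecreasing with values in $[0,2\Lambda]$. Define $A:\Delta_n\to\R^n$ by
\begin{equation}\label{eq:A}
A_i(p):=T_i\log\frac{w_i}2-\Lambda^2G(T_{i+1})+\frac{\Lambda i}n .
\end{equation}
Since $\log(w_i/2)\in[-\Lambda,0]$, we have
\begin{equation}\label{eq:Aosc}
\max_iA_i(p)-\min_iA_i(p)\le2\Lambda+2\Lambda^3+\Lambda\le3\Lambda^3 .
\end{equation}

\emph{Step 1: $A$ is strongly monotone in $\ell_1$.} Let $v\in\R^n$ have sum zero, and put $V_i:=\sum_{j\ge i}v_j$. Then $V_1=V_{n+1}=0$ and $v_i=V_i-V_{i+1}$. Differentiating \eqref{eq:A} in the direction $v$ gives
\[
v\cdot A'(p)v=\sum_i\frac{T_i}{w_i}v_i^2+\sum_i\log\Bigl(\frac{w_i}2\Bigr)V_iv_i-\Lambda^2\sum_iG'(T_{i+1})V_{i+1}v_i .
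\]
By Young's inequality, the second sum is at least
\begin{equation}\label{eq:young}
-\frac12\sum_i\frac{T_i}{w_i}v_i^2-\frac{\Lambda^2}2\sum_i\frac{w_i}{T_i}V_i^2 .
\end{equation}
For the third sum, use $G'\ge0$ and the identity $-2V_{i+1}v_i=v_i^2+V_{i+1}^2-V_i^2$. Summation by parts gives
\[
-\sum_iG'(T_{i+1})V_{i+1}v_i\ge\frac12\sum_i\bigl(G'(T_i)-G'(T_{i+1})\bigr)V_i^2\ge\frac12\sum_i\frac{w_i}{T_i}V_i^2 ,
\]
because $G'(T_i)-G'(T_{i+1})=\log(T_i/T_{i+1})\ge w_i/T_i$. After multiplication by $\Lambda^2$, this cancels the last term of \eqref{eq:young}.

The same logarithmic inequality gives $\sum_iw_i/T_i\le\log(T_1/\theta)\le\Lambda$. By the Cauchy--Schwarz inequality,
\[
v\cdot A'(p)v\ge\frac12\sum_i\frac{T_i}{w_i}v_i^2\ge\frac{\|v\|_1^2}{2\sum_iw_i/T_i}\ge\frac{\|v\|_1^2}{2\Lambda}.
\]
Integrating along a segment, we obtain
\begin{equation}\label{eq:Astrong}
(A(p)-A(p'))\cdot(p-p')\ge\frac{\|p-p'\|_1^2}{2\Lambda},\qquad p,p'\in\Delta_n .
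\end{equation}

\emph{Step 2: definition of $\pi$ and properties (i)--(iii).} Let $\pi(y)$ be the point $p\in\Delta_n$ such that
\begin{equation}\label{eq:piVI}
(A(p)-y)\cdot(p'-p)\ge0\qquad\text{for all }p'\in\Delta_n .
\end{equation}
A solution exists by Brouwer's theorem and is unique by \eqref{eq:Astrong}. Equivalently, $p$ is supported on the indices that minimize $A_i(p)-y_i$.

Let $p=\pi(y)$ and $p'=\pi(y')$. Adding their inequalities \eqref{eq:piVI} and using \eqref{eq:Astrong}, we get
\[
(y-y')\cdot(p-p')\ge\frac{\|p-p'\|_1^2}{2\Lambda}.
\]
This implies (i) and (ii). Testing \eqref{eq:piVI} at the $i$th vertex and using \eqref{eq:Aosc} gives $p\cdot y\ge y_i-3\Lambda^3$, which is (iii).

\emph{Step 3: property (iv).} Suppose that $y_t=\dots=y_n$. Let $p$ solve the analogue of \eqref{eq:piVI} on the face $\{p\in\Delta_n:p_i=0\text{ for }i>t\}$. Then $p$ is supported on the minimizers of $A_i(p)-y_i$ among the indices $i\le t$.

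Let $i>t$. We have $T_i=(n-i+2)\theta\le1/n$. Hence the first term of $A_i(p)$ is at least $-\Lambda/n$, while the first term of $A_t(p)$ is at most zero. The second term of \eqref{eq:A} is nondecreasing in the index. The third increases by at least $\Lambda/n$ from $t$ to $i$. Thus $A_i(p)-y_i\ge A_t(p)-y_t$.

It follows that $p$ is supported on the minimizers among all $n$ indices. So $p$ solves \eqref{eq:piVI}, and $\pi(y)=p$.
\end{proof}

\subsection{The hard costs}\label{app:hard}

Fix $K\ge1$ and an integer $m\ge8K$. Let $n:=2K$, and take $\pi$ and $\Lambda=\log(8K^2)\le2\log(16K)$ from Lemma~\ref{lem:select}. Suppose that $\Omega$ contains $2m$ points $x_j^+,x_j^-$, $1\le j\le m$, that form an $r$-separated set. For $v\in\R^m$, define
\[
\chi_j^\pm(x):=\Bigl(1-\frac{2|x-x_j^\pm|}r\Bigr)_+,\qquad\sigma_v:=\sum_{j=1}^mv_j(\chi_j^+-\chi_j^-).
\]
The functions $\chi_j^\pm$ vanish outside disjoint open balls. Hence $\sigma_v$ is bounded by $\|v\|_\infty$ and is $(2\|v\|_\infty/r)$-Lipschitz. Also,
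\[
\ip{\sigma_v}\mu=v\cdot z(\mu),\qquad\text{where } z_j(\mu):=\ip{\chi_j^+-\chi_j^-}\mu .
\]
Put
\[
R:=6\sqrt{K\log(2m)},\qquad\beta:=\frac1{12R\Lambda^3},\qquad\gamma:=\frac{Lr\beta}{4\Lambda}=\frac{Lr}{48R\Lambda^4}.
\]
Call a family $s=(s_1,\dots,s_n)$ of vectors in $[-1,1]^m$ \emph{admissible} if the vectors are pairwise orthogonal, $|s_i|^2\ge m/2$ for every $i$, and $S:=\sum_is_i$ satisfies $\|S\|_\infty\le R$. For such a family, define
\[
y_i(\mu):=-\frac{\ip{\sigma_{s_i}}\mu}\beta,\qquad J_s(\mu):=-\gamma\sum_{i=1}^n\pi_i(y(\mu))\,\sigma_{s_i},
\]
and the probability measure
\[
\eta_s:=\frac1{2m}\sum_{j=1}^m\Bigl[\Bigl(1+\frac{S_j}R\Bigr)\delta_{x_j^+}+\Bigl(1-\frac{S_j}R\Bigr)\delta_{x_j^-}\Bigr].
\]

\begin{lemma}\label{lem:hard}
For admissible $s$, the cost $J_s$ satisfies Assumptions~\ref{ass:cont}--\ref{ass:lip} and is $L$-Lipschitz in the state. Moreover, $\frac1{2R}\le\ip{\sigma_{s_i}}{\eta_s}\le\frac1R$ for every $i$, and
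\begin{equation}\label{eq:key}
\ip{J_s(\mu)}{\mu-\eta_s}\ge\gamma\Bigl(\frac1{4R}-\min_i\ip{\sigma_{s_i}}\mu\Bigr),\qquad\mu\in\cP(\Omega).
\end{equation}
\end{lemma}

\begin{proof}
Each function $J_s(\mu)$ is Lipschitz with constant $2\gamma/r\le L$. By Lemma~\ref{lem:select}(i),
\[
\ip{J_s(\mu)-J_s(\nu)}{\mu-\nu}=\gamma\beta\,\bigl(\pi(y(\mu))-\pi(y(\nu))\bigr)\cdot\bigl(y(\mu)-y(\nu)\bigr)\ge0 .
\]
By Lemma~\ref{lem:select}(ii),
\[
\|J_s(\mu)-J_s(\nu)\|_\infty\le2\gamma\Lambda\|y(\mu)-y(\nu)\|_\infty\le\frac{4\gamma\Lambda}{r\beta}W_1(\mu,\nu)=LW_1(\mu,\nu).
\]
We have $z(\eta_s)=S/(mR)$. By orthogonality, $\ip{\sigma_{s_i}}{\eta_s}=|s_i|^2/(mR)\in[\frac1{2R},\frac1R]$. In particular, $\ip{J_s(\mu)}{\eta_s}\le-\gamma/(2R)$. By Lemma~\ref{lem:select}(iii),
\[
\ip{J_s(\mu)}\mu=\gamma\beta\,\pi(y(\mu))\cdot y(\mu)\ge-\gamma\min_i\ip{\sigma_{s_i}}\mu-3\gamma\beta\Lambda^3 .
\]
Since $3\beta\Lambda^3=1/(4R)$, these two estimates give \eqref{eq:key}.
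\end{proof}

\begin{lemma}\label{lem:resist}
For every deterministic algorithm with $K$ evaluations, there is an admissible family $s$ with the following properties. The family
\[
s':=(s_1,\dots,s_K,-s_{K+1},\dots,-s_n)
\]
is admissible, and $\|\sum_{i>K}s_i\|_\infty\le R$. The algorithm returns the same measure $\hat\mu$ on $J_s$ and on $J_{s'}$, and $\ip{\sigma_{s_n}}{\hat\mu}=0$.
\end{lemma}

\begin{proof}
Write $\mu_1,\dots,\mu_K$ for the queries and $\mu_{K+1}$ for the output. We construct $s_1,\dots,s_n$ in turn. At stage $t$, the measures $\mu_i$ with $i\le\min\{t,K+1\}$ are already determined by the earlier answers. Let $E_t\subset\R^m$ be the subspace orthogonal to their vectors $z(\mu_i)$ and to $s_1,\dots,s_{t-1}$. Its codimension is at most $2n$.

Let $s_t$ be an extreme point of $E_t\cap[-1,1]^m$. At most $2n$ of its coordinates lie in $(-1,1)$. Indeed, otherwise some nonzero vector of $E_t$ would be supported on those coordinates, and $s_t$ would not be extreme. Hence $|s_t|^2\ge m-2n\ge m/2$.

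We choose the sign of $s_t$ by the hyperbolic cosine rule of \cite{Spe}. Put $\theta:=\sqrt{2\log(2m)/n}$ and $\Phi(v):=\sum_j\cosh(\theta v_j)$. For every $v\in\R^m$,
\[
\tfrac12\Phi(v+s_t)+\tfrac12\Phi(v-s_t)\le\Phi(v)\cosh\theta\le e^{\theta^2/2}\Phi(v).
\]
Replacing $s_t$ by $-s_t$ if necessary, we keep $\Phi(s_1+\dots+s_t)\le me^{t\theta^2/2}$. Therefore
\begin{equation}\label{eq:partial}
\|s_1+\dots+s_t\|_\infty\le\frac{\log(2m)}\theta+\frac{n\theta}2=\frac R3,\qquad1\le t\le n .
\end{equation}
If $t\le K$, we answer the query $\mu_t$ with
\begin{equation}\label{eq:answer}
-\gamma\sum_{i\le t}\pi_i\bigl(y_1(\mu_t),\dots,y_{t-1}(\mu_t),0,\dots,0\bigr)\,\sigma_{s_i}.
\end{equation}
This involves only $s_1,\dots,s_t$, so the construction is well defined.

By \eqref{eq:partial} at $t=K$ and $t=n$, both $s$ and $s'$ are admissible and $\|\sum_{i>K}s_i\|_\infty\le R$. For either family and every $t\le K$, we have $y_i(\mu_t)=0$ for all $i\ge t$. Lemma~\ref{lem:select}(iv) shows that \eqref{eq:answer} equals both $J_s(\mu_t)$ and $J_{s'}(\mu_t)$. The algorithm therefore returns $\hat\mu=\mu_{K+1}$ on both costs. Finally, $s_n$ is orthogonal to $z(\hat\mu)$ because $n\ge K+1$.
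\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Use the construction above with $m=8K$. Take $s$ from Lemma~\ref{lem:resist}, and let $J=J_s$. Put $\eta:=\frac78\hat\mu+\frac18\eta_s$. Then
\[
\hat\mu-\eta=\tfrac17(\eta-\eta_s),\qquad\ip{\sigma_{s_n}}\eta\le\frac1{8R}.
\]
By \eqref{eq:key},
\[
\GapM(\hat\mu)\ge\frac17\ip{J(\eta)}{\eta-\eta_s}\ge\frac\gamma{56R}=\frac{Lr}{2688R^2\Lambda^4}.
\]
The result follows from $R^2=36K\log(16K)$ and $\Lambda\le2\log(16K)$.
\end{proof}

\section{Proofs of Subsection~\ref{sub:main}}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Write $\cC=\cC(\varepsilon)$. Since $\cN(r)=1$ for $r>D$, we have $1\le\cC\le LD/\varepsilon$.

For the upper bound, take $r:=2\cC\varepsilon/L$. Then $\min\{\cN(r),2\cC\}\le\cC$, which forces $\cN(r)\le\cC$. The bound $\cN(h/2)\le(1+4D/h)^d$ gives $\Gamma\le Cd\log(eLD/\varepsilon)$. Theorem~\ref{thm:upper} now gives the claim.

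For the lower bound, choose $r$ with $\cN(r)\ge\cC/2$ and $Lr/\varepsilon\ge\cC/2$. Suppose that $K\ge1$ evaluations suffice. If $16K>\cC/2$, the bound holds. Otherwise Theorem~\ref{thm:lower} applies and $16K\le LD/\varepsilon$, so
\[
K\ge\frac{c\,Lr}{\varepsilon\log^5(16K)}\ge\frac{c\,\cC}{2\log^5(eLD/\varepsilon)}.
\]
The two variants follow because $\GapM\le\Gap$, and because Theorem~\ref{thm:lower} bounds $\GapM$ for costs that are $L$-Lipschitz in the state.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:dim}}

\begin{proof}
For $r\le D$ we have $\cN(r)\le(3D/r)^d$, and hence
\[
\min\{\cN(r),Lr/\varepsilon\}\le\cN(r)^{1/(d+1)}(Lr/\varepsilon)^{d/(d+1)}\le(3LD/\varepsilon)^{d/(d+1)}.
\]
For $r>D$ the minimum is at most one. This proves the first assertion.

If $\cN(r)\asymp r^{-s}$, the same calculation with $s$ in place of $d$ gives $\cC(\varepsilon)=O((L/\varepsilon)^{s/(s+1)})$. The choice $r=(\varepsilon/L)^{1/(s+1)}$ gives the reverse bound. A set with nonempty interior contains a cube, so in that case $\cN(r)\asymp r^{-d}$.
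\end{proof}

\section{Proofs of Section~\ref{sec:strong}}

\subsection{Proof of Proposition~\ref{prop:packing}}

\begin{proof}
Take an $r$-separated set of size $\cN(r)$. In it, choose a maximal family of disjoint pairs $\{x_j^+,x_j^-\}$, $1\le j\le m$, with $|x_j^+-x_j^-|<2r$. The unpaired points are $2r$-separated, so
\[
\cN(r)\le\cN(2r)+2m .
\]
We claim that $m\le4L/(\alpha r)$. Assume $m\ge1$. Let $\omega$ be uniform on $\{-1,+1\}^m$, and put
\[
\mu_\omega:=\frac1m\sum_{j=1}^m\delta_{x_j^{\omega_j}},\qquad b_j(\omega):=J(\mu_\omega,x_j^+)-J(\mu_\omega,x_j^-).
\]
The supports of $\mu_\omega$ and $\mu_{-\omega}$ are at distance at least $r$. Strong monotonicity and the symmetry $\omega\mapsto-\omega$ give
\[
\alpha r^2\le\E\ip{J(\mu_\omega)-J(\mu_{-\omega})}{\mu_\omega-\mu_{-\omega}}=\frac2m\sum_{j=1}^m\E[\omega_jb_j(\omega)].
\]
Flipping $\omega_j$ moves $\mu_\omega$ by at most $2r/m$ in $W_1$, so it changes $b_j$ by at most $4Lr/m$. Conditioning on the other signs gives $\E[\omega_jb_j(\omega)]\le2Lr/m$. Hence $\alpha r^2\le4Lr/m$, as claimed.

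Thus $\cN(r)\le\cN(2r)+8L/(\alpha r)$. Apply this at the scales $r,2r,4r,\dots$ and sum. The result follows because $\cN(t)=1$ for $t>D$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:strong}}

\begin{proof}
\emph{Item 1.} Applying the assumptions to two Dirac masses at distance $D$ gives $\alpha D^2\le2LD$. Hence $1\le D/\delta\le\kappa$ and $\varepsilon=L\delta/\kappa\le LD$. The quantities in Theorem~\ref{thm:upper} satisfy
\[
\frac{Lr}\varepsilon=\kappa,\qquad\frac{LD}\varepsilon\le\kappa^2,\qquad h=\frac{\delta^2}{576\kappa^2D}\ge\frac\delta{576\kappa^3}.
\]
Proposition~\ref{prop:packing} gives $\cN(r)\le1+8\kappa$ and $\cN(h/2)\le C\kappa^4$. In particular, $\Gamma\le C\log(e\kappa)$. Theorem~\ref{thm:upper} therefore produces an $\varepsilon$-MFE within $C\kappa\log^2(e\kappa)$ evaluations. By \eqref{eq:errorbound}, this measure is within distance $\delta$ of $\mu^*$.

\emph{Item 2.} Here $D=L/\alpha$. Use the construction of Appendix~\ref{app:hard} with
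\[
m:=\lceil C_0K\log^5(16K)\rceil,\qquad r:=\frac D{2m},\qquad x_j^+:=(2j-1)r,\qquad x_j^-:=2jr .
\]
For $C_0\ge8$ we have $m\ge8K$ and $\log(2m)\le C\log(C_0)\log(16K)$. We can therefore fix the absolute constant $C_0$ so that, for all $K\ge1$,
\begin{equation}\label{eq:mlarge}
m\ge96R^2\Lambda^4 .
\end{equation}
Let $\bar\eta$ be uniform on the $2m$ points, and define
\[
J^0(\mu,x):=-\frac L2\int_\Omega|x-y|\,(\mu-\bar\eta)(dy).
\]
This is a multiple of the kernel in \cite[Section~6.3]{BEVZ}. The cost $J^0$ satisfies Assumption~\ref{ass:lip} with constant $L/2$.

Write $F_\xi(t):=\xi([0,t])$. For signed measures $\xi,\xi'$ of total mass zero, the formula $|x-y|=\int_0^D(\mathbf 1_{x\le t}-\mathbf 1_{y\le t})^2\,dt$ gives
\[
-\iint|x-y|\,\xi(dx)\,\xi'(dy)=2\int_0^DF_\xi F_{\xi'}\,dt .
\]
Since $W_1(\mu,\nu)=\int_0^D|F_\mu-F_\nu|\,dt$, it follows that
\[
\ip{J^0(\mu)-J^0(\nu)}{\mu-\nu}=L\int_0^D(F_\mu-F_\nu)^2\,dt\ge\alpha W_1(\mu,\nu)^2 .
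\]
Thus $J^0+\frac12J_s$ satisfies all the assumptions for every admissible $s$. Let $\mu_s^*$ be its equilibrium.

The measures $\eta_s$ and $\bar\eta$ give the same mass to each pair of points, so $|F_{\eta_s}-F_{\bar\eta}|\le1/(2m)$. Using $ab\ge-(a-b)^2/4$, we find, for every $\mu$,
\[
\ip{J^0(\mu)}{\mu-\eta_s}=L\int_0^D(F_\mu-F_{\bar\eta})(F_\mu-F_{\eta_s})\,dt\ge-\frac{LD}{16m^2}=-\frac{Lr}{8m}.
\]
At the equilibrium, $\ip{J^0(\mu_s^*)+\frac12J_s(\mu_s^*)}{\mu_s^*-\eta_s}\le0$. Together with \eqref{eq:key} and \eqref{eq:mlarge}, this gives
\begin{equation}\label{eq:correlation}
\min_i\ip{\sigma_{s_i}}{\mu_s^*}\ge\frac1{4R}-\frac{Lr}{4m\gamma}=\frac1{4R}-\frac{12R\Lambda^4}m\ge\frac1{8R}.
\end{equation}

The cost $J^0$ does not depend on $s$, so an algorithm that evaluates $J^0+\frac12J_s$ can be viewed as one that evaluates $J_s$. Let $s,s'$ be the two families from Lemma~\ref{lem:resist}, and put $v:=\sum_{i>K}s_i$. Applying \eqref{eq:correlation} to both families gives
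\[
\ip{\sigma_v}{\mu_s^*}\ge\frac K{8R},\qquad\ip{\sigma_v}{\mu_{s'}^*}\le-\frac K{8R}.
\]
The function $\sigma_v$ is $(2R/r)$-Lipschitz. Therefore
\[
W_1(\mu_s^*,\mu_{s'}^*)\ge\frac{Kr}{8R^2}=\frac D{576\,m\log(2m)}\ge\frac{c\,L}{\alpha K\log^6(16K)}.
\]
The algorithm returns the same measure on both costs. On one of them, its error is at least half of this distance.
\end{proof}

\end{document}
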